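\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}

\title{Quantum 1-PCA with Pauli Measurements:\\ Nearly Optimal Copy Complexity in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
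Quantum 1-PCA asks for the top eigenvector of an unknown $n$-qubit state of arbitrary rank. Suppose the top eigenvalue is at least $\lambda$, the spectral gap is at least $\Delta$, and the target infidelity is $\eps$. Put $\eta=\max(1-\lambda,\eps)$ and $\kappa=\eta/(\Delta\eps)$. Hansen and Li solved the problem with non-adaptive Pauli measurements on $\tilde O(2^n\eta^2/\Delta^3\eps^3)$ copies. We reduce the number of copies to
\[
\tilde O\left(2^n\left(\frac{1}{\Delta^2\eps}+\frac{\eta}{\lambda^2\eps^2}\right)\kappa^{\gamma}\right),
\]
in the same measurement model and still in time $\tilde O((2^n/\eps)\poly(\kappa))$. Here $\gamma$ is an arbitrarily small constant when $\kappa=2^{o(n)}$. The value $\gamma=0.81$, which already improves the earlier bound, is allowed for all parameters.

We also prove that the term $2^n\eta/(\lambda^2\eps^2)$ is necessary, even for adaptive Pauli measurements, up to a factor $n^2(\eta/\eps)^{o(1)}$ when $\eps=o(\eta)$ and $\lambda\eps=2^{-o(n)}$. At constant gap, noise of mass $\eta$ therefore multiplies the pure-state cost $2^n/\eps$ by essentially $\eta/\eps$. The algorithm prunes subspaces using weighted pinchings of the state, which dominate it in the semidefinite order and can be estimated with much smaller variance.
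\end{abstract}

\section{Introduction}

A device that is meant to prepare a pure state will in practice prepare a mixed one. \emph{Quantum PCA} is the task of recovering the dominant pure component from copies of the mixed state.

The input is an $n$-qubit state $\rho$ with top eigenvector $\ket\psi$. We are given numbers $0<\Delta\le\lambda\le1$ such that the two largest eigenvalues of $\rho$ satisfy $\lambda_1\ge\lambda$ and $\lambda_1-\lambda_2\ge\Delta$. We must output a unit vector $\ket{\hat\psi}$ with $|\ip{\hat\psi}{\psi}|^2\ge1-\eps$. Throughout, we write
\[
\eta=\max(1-\lambda,\eps),\qquad \kappa=\frac{\eta}{\Delta\eps},\qquad
N_*=2^n\left(\frac1{\Delta^2\eps}+\frac{\eta}{\lambda^2\eps^2}\right).
\]

If a measurement may entangle the qubits of a copy, then $\tilde O(2^n/\Delta^2\eps)$ copies suffice, by operator-norm tomography \cite{GKKT20}. For exactly pure states, Grewal, Gupta, He, Sen and Singhal \cite{GGH26} reached the rate $\tilde O(2^n/\eps)$ with single-qubit Pauli measurements. Hansen and Li \cite{HL26} extended this to mixed states. Their algorithm uses
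\[
\tilde O\left(\frac{2^n\eta^2}{\Delta^3\eps^3}\right)\text{ copies}
\qquad\text{and}\qquad
\tilde O\left(\frac{2^n}{\eps}\poly(\kappa)\right)\text{ time},
\]
and to our knowledge it is the best Pauli algorithm with nearly linear dependence on $2^n$. It is optimal when $\kappa$ is constant. Its cost grows cubically, however, when the gap is small or the target error is below the noise level. We ask:
\begin{center}
\emph{How much must noise and a small gap cost when each qubit is measured in a Pauli basis?}
\end{center}

Our main result saves almost a full factor of $\kappa$, and it saves more when $\Delta\ll\lambda$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $\eps,\delta\in(0,1/2)$ and
\[
\min\Big\{0.81,\ C\sqrt{\log(2n\kappa)/n}\Big\}\le\gamma\le1 .
\]
There is an algorithm that makes non-adaptive Pauli basis measurements on
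\[
\tilde O\big(N_*\,\kappa^{\gamma}\log(1/\delta)\big)
\]
copies of $\rho$ and, with probability at least $1-\delta$, outputs $\ket{\hat\psi}$ with $|\ip{\hat\psi}{\psi}|^2\ge1-\eps$. Its running time is $\tilde O(N_*\log(1/\delta))\cdot(2n\kappa)^{O(1/\gamma^2)}$.
\end{theorem}

The notation $\tilde O$ hides a fixed polynomial in $n$ and $\log(1/\eps)$. Since $N_*\kappa\le 2\cdot 2^n\eta^2/(\Delta^3\eps^3)$, the theorem improves on \cite{HL26} by a factor of at least $\kappa^{1-\gamma}$, up to such polynomials. Three choices of $\gamma$ are of interest.
\begin{itemize}
\item The value $\gamma=0.81$ needs no assumption on the parameters.
\item If $\kappa=2^{o(n)}$, every constant $\gamma>0$ is allowed for large $n$. For constant $\gamma$ the time is $(2^n/\eps)\poly(n,\kappa)$ up to logarithms, as in \cite{HL26}.
\item If $\log\kappa=o(n^{1/3})$, we may take $\gamma=1/\log(2n\kappa)$. The number of copies becomes $\tilde O(N_*\log(1/\delta))$, and the time exceeds this by a factor quasi-polynomial in $n\kappa$.
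\end{itemize}

The remaining dependence on the noise cannot be removed.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds. Let $\lambda\in(0,1)$, $\eps\le c(1-\lambda)$ and $\lambda\eps\ge2^{-cn}$. Consider an algorithm that measures one copy at a time, with each qubit measured in a Pauli basis that may depend on all earlier outcomes. If it solves quantum 1-PCA with parameters $\lambda$, $\Delta=\lambda/2$, $\eps$ with probability at least $2/3$, then it uses at least
\[
\frac{c}{n^2}\cdot\frac{2^n\eta}{\lambda^2\eps^2}\cdot\Big(\frac\eps\eta\Big)^{\gamma}
\]
copies.
\end{theorem}

Suppose that $\eps=o(\eta)$, $\lambda\eps=2^{-o(n)}$ and $\lambda\sqrt{\eps/\eta}\le\Delta\le\lambda/2$. The two theorems then show that the copy complexity is $2^n\eta/(\lambda^2\eps^2)$, up to a factor $\poly(n)\kappa^{o(1)}$. In this range, choosing the Pauli bases adaptively does not help beyond that factor. We do not determine the complexity for gaps below $\lambda\sqrt{\eps/\eta}$, or when $\lambda\eps$ is exponentially small in $n$.

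\subsection{Our Techniques}

The algorithm of \cite{HL26} carries subspaces of dimension $k\approx n\kappa$ up the binary tree of prefixes. Take $\eta$ to be constant for now. Deciding which directions to discard means resolving eigenvalues of size $1/k$, and this costs a factor $k^2$ in copies. The variance of their unbiased estimator on a $k$-dimensional subspace costs a third factor of $k$. We keep their tree and remove this third factor.

To discard a direction we need only an \emph{upper bound} on $\rho$ in that direction. We may therefore estimate any operator $A\succeq\rho$ of small trace. Measure a block of $m$ qubits in random Pauli bases, and invert the measurement channel on a set $S$ of only $r$ of them. The mean of the result is a pinching of the state. After rescaling it dominates the state and has trace $2^{m-r}$, so at most $k2^{m-r}$ of its eigenvalues exceed $1/k$. Each increment of $r$ thus halves the subspace we need to keep.

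For a fixed $S$ the variance overhead is exponential in $r$. However, one measurement record serves every $S$. After averaging over $S$, the overhead is governed by the intersection of two random sets, which has size about $r^2/m$. This handles $r=O(\log k)$. For larger $r$ the subspace is already so small that compressing to it pays for the inversion.

The main difficulty is that the outcome distribution can be far from uniform and correlated with the current subspace. We counter this by giving more pinching weight, and hence less influence, to outcomes on which the subspace is concentrated. A matrix hypercontractive inequality shows that the total weight required is small.

\subsubsection{The Dependence on the Noise}

This scheme leaves error $1/k$ and uses about $2^nk^2$ copies, regardless of $\eta$. To benefit from small noise, suppose we know a unit vector $v$ with $\bra v\rho\ket v\ge1-h$. We choose the weights to follow the outcome distribution of $v$, up to an extra mass $O(h)$. The inequality $A\succeq\rho$ is then nearly tight at $v$, in the sense that $\bra v(A-\rho)\ket v=O(h)$. By Cauchy--Schwarz, $Av$ and $\rho v$ agree on the discarded directions up to squared error $h/k$, while the variance grows only by $1/h$. So we can multiply $v$ by $\rho$ with squared error $\eps$ using about $2^nh/\eps^2$ copies, and the power method finishes the job.

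The lower bound uses the noise to cancel the first-order effect of a perturbation of $\ket\psi$ on the Pauli coefficients of weight near $n/2$. These make up almost all of the coefficients that any one Pauli basis sees. Most of the mass of $\ket\psi$ is placed on a product state that is biased in every Pauli basis, so interference with it reveals almost nothing.

\subsection{Related Work}

The closest work is \cite{HL26}. From it we take the idea of maintaining and pruning subspaces along the prefix tree of \cite{GGH26}, and the affine Pauli sampling that makes the later rounds fast. For PCA with collective measurements see \cite{OW17}. Cho and Kim \cite{CK26} learn pure and low-rank states from shallow entangling Clifford measurements. Like our outer loop, their algorithm repeatedly halves the error and uses the previous estimate only in post-processing.

Our estimators are built from the Pauli shadows of Huang, Kueng and Preskill \cite{HKP20}. Taking a shadow of a few random qubits, conditioned on the outcomes of the others, appears in the certification protocol of \cite{HPS25}. Sublinear variance bounds related to Lemma~\ref{lem:shadow} are studied in \cite{HWX26,ADLY26}. The pinching inequality is due to Hayashi, and a weighted form was given by Winter \cite{Win25}. Our use of hypercontractivity follows the random access code argument of Ben-Aroya, Regev and de Wolf \cite{BRW08}. Lemma~\ref{lem:ucb} is a simple matrix empirical Bernstein inequality; see \cite{WR24} for sharp ones. Hiding a perturbation in Pauli coefficients of high weight is the principle behind the lower bounds for full tomography in \cite{ADLY25}.

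\section{Preliminaries}

Let $d=2^n$. We write $\|\cdot\|_p$ for Schatten norms and $\|v\|$ for the length of a vector. Logarithms are natural, $\lesssim$ hides absolute constants, and $C$ denotes a sufficiently large absolute constant. As in \cite{HL26}, time is measured on a real RAM and we ignore numerical error in spectral decompositions. For a prefix $s\in\{0,1\}^\ell$, an operator $M$ and a vector $v$, put $M_s=(\bra s\otimes I)M(\ket s\otimes I)$ and $v_s=(\bra s\otimes I)v$.

For a set $S$ of qubits, let $\CB_S$ be the set of $6^{|S|}$ products of single-qubit Pauli eigenstates. We write $\int db$ for $3^{-|S|}\sum_{b\in\CB_S}$, so that $\int\proj b\,db=I$. Measuring each qubit of $\varrho$ in a uniformly random Pauli basis gives an outcome $b$ with density $\bra b\varrho\ket b$. The \emph{shadow} of $b$ is
\[
H_b=\bigotimes_{j\in S}\big(3\proj{b_j}-I\big),\qquad\text{and it satisfies}\qquad \int\bra bM\ket b\,H_b\,db=M .
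\]

\begin{lemma}\label{lem:shadow}
For $\varrho,\alpha,\beta\succeq0$ on $r$ qubits,
$\int\bra b\varrho\ket b\tr(\alpha H_b\beta H_b)\,db\le(7/4)^r\tr\varrho\,\tr\alpha\,\tr\beta$.
\end{lemma}

\begin{proof}
The left side is $\tr[(\varrho\otimes\alpha\otimes\beta)T^{\otimes r}]$, where $T$ is the three-qubit operator
\[
T=\int\proj b\otimes H_b\otimes H_b\,db\cdot\mathrm{SWAP}_{23}
=\tfrac14\big(I+\Sigma_{12}+\Sigma_{13}+3\Sigma_{23}\big)\,\mathrm{SWAP}_{23},
\]
and $\Sigma$ is the sum of $P\otimes P$ over the three non-identity Paulis. Let $\Psi$ project qubits $2,3$ onto the singlet. On the range of $\Psi$ we have $\Sigma_{12}+\Sigma_{13}=0$ and $\Sigma_{23}=-3$, so $T=2$. On the complement, $\Sigma_{23}=1$ and $\Sigma_{12}+\Sigma_{13}$ has eigenvalues $2$ and $-4$, so $T$ has eigenvalues $3/2$ and $0$. Hence $0\preceq T\preceq\frac32I+\frac12\Psi$, and this order is preserved by tensor powers.

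A product of $j$ singlets is maximally entangled between the second and third registers. Its expectation in $\alpha\otimes\beta$ is therefore at most $2^{-j}\tr\alpha\tr\beta$. Expanding the tensor power gives the factor $(3/2+1/4)^r$.
\end{proof}

We use the following known results.

\begin{fact}[{\cite[Theorem 1]{BRW08}}]\label{fact:hc}
Let $f$ map $\{0,1\}^m$ to square matrices, and let $\hat f(T)=\E_z(-1)^{\sum_{j\in T}z_j}f(z)$. Write $\|\cdot\|_{(p)}$ for the Schatten norm defined with the normalized trace, which is nondecreasing in $p$. For $1\le p\le2$,
\[
\sum_{T\subseteq[m]}(p-1)^{|T|}\|\hat f(T)\|_{(p)}^2\le\big(\E_z\|f(z)\|_{(p)}^p\big)^{2/p}.
\]
\end{fact}

\begin{fact}[\cite{Tro12}]\label{fact:tropp}
Let $X_1,\dots,X_N$ be i.i.d.\ bounded Hermitian $K\times K$ matrices.
\begin{enumerate}
\item[(a)] For fixed Hermitian $M$, $\ \E\tr\exp(M+\sum_iX_i)\le\tr\exp(M+N\log\E e^{X_1})$.
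\item[(b)] If $\|X_1\|_\infty\le B$ and $\|\E X_1^2\|_\infty\le V$, then $\|\frac1N\sum_iX_i-\E X_1\|_\infty\lesssim\sqrt{VL/N}+BL/N$, except with probability $2Ke^{-L}$.
\end{enumerate}
\end{fact}

\begin{fact}[Median of means]\label{fact:mom}
Let $L\ge1$. From $N\ge CL$ i.i.d.\ copies of a random vector $y$ in a Euclidean space, one can compute in linear time a vector $\hat y$ with $\|\hat y-\E y\|^2\lesssim(L/N)\E\|y-\E y\|^2$, except with probability $e^{-L}$.
\end{fact}

To see this, split the samples into $\Theta(L)$ groups and take the coordinatewise median of the group means. By Chebyshev's and Hoeffding's inequalities, three quarters of the means are within the stated distance of $\E y$. In each real coordinate, at least a third of these good means are as far from $\E y$ as the median is. Summing over coordinates gives the claim.

\begin{fact}[{Affine Pauli sampling \cite[Sections 1.1.1 and 3.2]{HL26}}]\label{fact:affine}
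For $x,z\in\F_2^a$, let $\sigma_{x,z}$ be the Pauli matrix with $\sigma_{x,z}\ket y=i^{x\cdot z}(-1)^{z\cdot y}\ket{y+x}$. Draw a uniform symmetric matrix $G\in\F_2^{a\times a}$ and a uniform $z_0\in\F_2^a$, and put $P_x=\sigma_{x,Gx+z_0}$. The strings $Gx+z_0$ are uniform and pairwise independent. For any two vectors $f,g$, all $2^a$ numbers $\bra fP_x\ket g$ can be computed in time $2^a\poly(a)$.
\end{fact}

\section{Subspace Halving with Pauli Measurements}\label{sec:halving}

This section builds a subroutine that halves a block-diagonal subspace while discarding only directions on which $\rho$ is small. Fix integers $k\ge2$ and $1\le m\le n$, and a confidence parameter $L\ge1$.

We also fix a \emph{hint} $(v,h)$. This is either the trivial pair $(0,1)$, or a unit vector $v$ and a number $h\in(0,1]$ with $\bra v\rho\ket v\ge1-h/2$. In both cases there is $\nu\succeq0$ with
\begin{equation}\label{eq:hint}
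\rho\preceq2\proj v+\nu,\qquad\tr\nu\le h .
\end{equation}
Indeed, take $\nu=\rho$ in the first case, and $\nu=2Q\rho Q$ with $Q=I-\proj v$ in the second. The algorithm knows $v$ and $h$, but not $\nu$.

\subsection{Majorants}

\begin{definition}
Let $\varrho\succeq0$ and let $y$ be a vector. An operator $A\succeq0$ is a \emph{majorant of $(\varrho,y)$ with weight $W$} if $\varrho\preceq WA$ and $\bra yA\ket y\le\tr\varrho$.
\end{definition}

\begin{lemma}\label{lem:pinch}
\begin{enumerate}
\item[(a)] Let $Q_\omega$ be orthogonal projections and $\mu_\omega\ge0$, with $\sum_\omega\mu_\omega Q_\omega=I$. Let $w_\omega>0$ satisfy $w_\omega\ge\|Q_\omega y\|^2$. Then $A=\sum_\omega\mu_\omega Q_\omega\varrho Q_\omega/w_\omega$ is a majorant of $(\varrho,y)$ with weight $W=\sum_\omega\mu_\omega w_\omega$.
\item[(b)] If $A_s$ is a majorant of $(\rho_s,v_s)$ with weight $W_s$ for each $s\in\{0,1\}^\ell$, then $\bigoplus_sA_s$ is a majorant of $(\rho,v)$ with weight $\sum_sW_s$.
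\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the triangle inequality and Cauchy--Schwarz give
\[
\|\varrho^{1/2}x\|\le\sum_\omega\mu_\omega\|\varrho^{1/2}Q_\omega x\|\le\sqrt{W\bra xA\ket x}
\]
for every $x$. Also $\bra yQ_\omega\varrho Q_\omega\ket y\le w_\omega\tr(Q_\omega\varrho)$, and summing gives $\bra yA\ket y\le\tr\varrho$.

For (b), apply Cauchy--Schwarz to $\|\rho^{1/2}x\|\le\sum_s\bra{x_s}\rho_s\ket{x_s}^{1/2}\le\sum_s(W_s\bra{x_s}A_s\ket{x_s})^{1/2}$. The second condition is additive over $s$.
\end{proof}

The following property is what each halving step must guarantee.

\begin{definition}\label{def:neg}
A projection $D$ is \emph{negligible} if $(\rho,v)$ has a majorant $A$, with weight at most $\|v\|^2+9h$, such that
\[
\|DAD\|_\infty\le9/k\qquad\text{and}\qquad\|DAv\|^2\le4h/k .
\]
\end{definition}

\subsection{A Matrix Confidence Bound}

We will control only the trace of the second moment of our estimator, so some directions may be very noisy. Adding the empirical second moment to the estimate ensures that such directions are kept.

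\begin{lemma}\label{lem:ucb}
Let $X_1,\dots,X_N$ be i.i.d.\ Hermitian $K\times K$ matrices with mean $A$, and let $t>0$ satisfy $t\|X_i\|_\infty\le1/2$. Put
\[
U=\frac1N\sum_i(X_i+tX_i^2)+\frac{L}{tN}I .
\]
Except with probability $(K+1)e^{-L}$, we have $A\preceq U$ and $\tr U\le\tr A+4t\E\tr X_1^2+2KL/(tN)$.
\end{lemma}

\begin{proof}
For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+4x^2$. Let $G_i=tX_i+t^2X_i^2$.

By the first inequality and operator monotonicity, $\log\E e^{-G_i}\preceq\log(I-tA)\preceq-tA$. Fact~\ref{fact:tropp}(a) then gives $\E\tr\exp(NtA-\sum_iG_i)\le K$. By Markov's inequality, $NtA-\sum_iG_i\preceq LI$ except with probability $Ke^{-L}$. This says that $A\preceq U$.

By convexity and the second inequality,
\[
\E e^{\tr G_i/K}\le\frac1K\E\tr e^{G_i}\le\exp\Big(\frac{t\tr A+4t^2\E\tr X_1^2}{K}\Big).
\]
Markov's inequality for $\exp(\sum_i\tr G_i/K)$ gives the trace bound, except with probability $e^{-L}$.
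\end{proof}

\subsection{Random-Subset Estimators}\label{sec:est}

Let $\ell=n-m$ and $1\le r\le m$, and put $\theta=r/m$. Fix a prefix $s\in\{0,1\}^\ell$ and write $\varrho=\rho_s$ and $y=v_s$. Let $\Pi$ be a projection on the last $m$ qubits, of rank $K\ge2^{m-r}$, and put $\pi=\Pi/K$.

Let $S$ be a uniformly random $r$-subset of $[m]$. For $b\in\CB_{[m]}$, write $\omega=(S,b_{S^c})$, and abbreviate $\E_S\int db_{S^c}$ to $\int d\omega$. An operator $M$ and a vector $y$ on $m$ qubits restrict to the qubits in $S$ by
\[
M_\omega=(I_S\otimes\bra{b_{S^c}})M(I_S\otimes\ket{b_{S^c}}),\qquad y_\omega=(I_S\otimes\bra{b_{S^c}})y .
\]
For $T\subseteq[m]$, let $b^T$ be obtained from $b$ by replacing $b_j$ with its orthogonal state for each $j\in T$.

The first lemma says that the conditional states $\pi_\omega/\tr\pi_\omega$ have largest eigenvalue not much above $2^{-r}$ on average.

\begin{lemma}\label{lem:J}
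The quantity $J=\int2^r\|\pi_\omega\|_\infty\,d\omega$ is at most $\exp(5.5\,r\sqrt\theta)$.
\end{lemma}

\begin{proof}
Let $B=(B_1,\dots,B_m)$ be a tuple of non-identity Paulis, and write $b\in B$ for the vectors of its product eigenbasis. Put $\mu_B(T)=\sum_{b\in B}|\bra{b^T}\pi\ket b|$. Consider $f(z)=2^mB^z\pi B^z$, where $B^z=\bigotimes_jB_j^{z_j}$. Then
\[
\hat f(T)=2^m\sum_{b\in B}\ket{b^T}\bra{b^T}\pi\ket b\bra b,\qquad
\|\hat f(T)\|_{(1)}=\mu_B(T),\qquad
\|f(z)\|_{(p)}=(2^m/K)^{1-1/p}\le2^{r(p-1)} .
\]
Fact~\ref{fact:hc} with $p=1+\sqrt\theta$ yields
\begin{equation}\label{eq:hc}
\sum_T\theta^{|T|/2}\mu_B(T)^2\le4^{r\sqrt\theta}.
\end{equation}

Now fix $S$. Expanding in the Paulis $P$ on $S$ gives $2^r\|\pi_\omega\|_\infty\le\sum_P|\tr(P\pi_\omega)|$. Suppose $P$ has support $T$, and $B_j\ne P_j$ for all $j\in T$. Then $P\ket b$ equals $\ket{b^T}$ up to a phase for every $b\in B$. Evaluating the trace in the basis $B_S$, we get
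\[
\sum_{b_{S^c}\in B_{S^c}}|\tr(P\pi_\omega)|\le\mu_B(T).
\]
For $j\in T$, take $B_j$ to be the successor of $P_j$ in a cyclic order on the three Paulis, and take the other $B_j$ uniformly at random. As $P$ ranges over the $3^{|T|}$ Paulis with support $T$, the tuple $B_T$ takes each value once. Since $\Pr[T\subseteq S]\le\theta^{|T|}$, we obtain, with $B$ uniform,
\[
J\le\E_B\sum_T(3\theta)^{|T|}\mu_B(T)\le(1+9\theta^{3/2})^{m/2}\,2^{r\sqrt\theta}\le e^{5.5\,r\sqrt\theta}.
\]
The middle step is Cauchy--Schwarz together with \eqref{eq:hc}.
\end{proof}

Given a budget $u>0$, define the weights
\[
w_\omega=\|y_\omega\|^2+u\Big(2^{r-m}+\tr\pi_\omega+\frac{2^r\|\pi_\omega\|_\infty}{J}\Big).
\]
They depend only on known quantities, and $\int w_\omega\,d\omega=\|y\|^2+3u$.

Measure the first $\ell$ qubits of a copy in the computational basis and the last $m$ in uniformly random Pauli bases. If the prefix is not $s$, set $X=0$. If it is $s$ and the remaining outcome is $b$, set
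\begin{equation}\label{eq:X}
X=\E_S\,\frac{H_{b_S}\otimes\proj{b_{S^c}}}{w_\omega}.
\end{equation}
The average over $S$ is computed exactly.

\begin{lemma}\label{lem:moments}
The mean $A=\E X$ is a majorant of $(\varrho,y)$ with weight $\|y\|^2+3u$. With $q=2+\tr(\nu_s)/u$, we have:
\begin{enumerate}
\item[(a)] $\|X\|_\infty\le2^m/u$ and $\tr A\le q2^{m-r}$;
\item[(b)] $\E\|\Pi Xy\|^2\le qK(7/4)^r$;
\item[(c)] $\E\|\Pi X\Pi\|_2^2\le(qK/u)\cdot\min\{K(7/4)^r,\ 2^me^{6r\sqrt\theta}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating over $b_S$ gives $A=\int Q_\omega\varrho Q_\omega/w_\omega\,d\omega$, where $Q_\omega=I_S\otimes\proj{b_{S^c}}$. So Lemma~\ref{lem:pinch}(a) applies.

Let $f_\omega$ be either $2^{r-m}$ or $\tr\pi_\omega$. For every fixed $S$ we have $\int f_\omega\,db_{S^c}=1$ and $uf_\omega\le w_\omega$. By \eqref{eq:hint}, $\tr\varrho_\omega\le2\|y_\omega\|^2+\tr(\nu_s)_\omega$. Hence, for every $S$,
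\begin{equation}\label{eq:q}
\int\frac{f_\omega\tr\varrho_\omega}{w_\omega}\,db_{S^c}\le\int\Big(2f_\omega+\frac{\tr(\nu_s)_\omega}{u}\Big)db_{S^c}=q .
\end{equation}
Part (a) follows from $\|H_{b_S}\|_\infty=2^r$, from $w_\omega\ge u2^{r-m}$, and from \eqref{eq:q} with $f_\omega=2^{r-m}$.

Next, move $\E_S$ outside the squared norms by convexity, and apply Lemma~\ref{lem:shadow} on the qubits in $S$. This gives
\[
\E\|\Pi Xy\|^2\le K\Big(\frac74\Big)^r\!\int\frac{\tr\varrho_\omega\,\tr\pi_\omega\,\|y_\omega\|^2}{w_\omega^2}\,d\omega,
\qquad
\E\|\Pi X\Pi\|_2^2\le K^2\Big(\frac74\Big)^r\!\int\frac{\tr\varrho_\omega\,(\tr\pi_\omega)^2}{w_\omega^2}\,d\omega .
\]
Use $\|y_\omega\|^2\le w_\omega$ in the first integral and $\tr\pi_\omega\le w_\omega/u$ in the second, and then apply \eqref{eq:q} with $f_\omega=\tr\pi_\omega$. This proves (b) and the first bound in (c).

For the second bound in (c) we keep the average over $S$ inside. The matrix $X$ is diagonal in the basis $\{b^T\}_{T\subseteq[m]}$. Its eigenvalue on $b^T$ is $(-1)^{|T|}e_T(b)$, where
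\[
e_T(b)=2^{-|T|}\,\E_S\Big[\ind\{T\subseteq S\}\frac{2^r}{w_\omega}\Big].
\]
If $T\subseteq S$, then $\bra{b^T}\pi\ket{b^T}\le\|\pi_\omega\|_\infty\le Jw_\omega/(2^ru)$. This and \eqref{eq:q} give, respectively,
\[
\bra{b^T}\pi\ket{b^T}\,e_T(b)\le(\theta/2)^{|T|}\frac Ju,
\qquad
\int\bra b\varrho\ket b\,e_T(b)\,db\le(\theta/2)^{|T|}q2^m .
\]
Applying one of these bounds to each factor of $e_T(b)^2$, we find
\[
\E\|\Pi X\Pi\|_2^2\le K\E\tr(\pi X^2)
=K\sum_T\int\bra b\varrho\ket b\bra{b^T}\pi\ket{b^T}e_T(b)^2\,db
\le\frac{qK2^m}{u}\,J\,(1+\theta^2/4)^m .
\]
Finally, $(1+\theta^2/4)^m\le e^{r\sqrt\theta/4}$, and Lemma~\ref{lem:J} bounds $J$.
\end{proof}

The two bounds in (c) cover complementary ranges of $r$. We record the resulting overhead as
\[
\Gamma=\max_{0\le r\le m}\ \min\Big\{\min(k,2^r)\,(7/8)^r,\ e^{6r\sqrt{r/m}}\Big\}\ \ge1 .
\]

\begin{lemma}\label{lem:Gamma}
We have $\Gamma\le k^{0.81}$ and $\Gamma\le k^{136\sqrt{(\log k)/m}}$.
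\end{lemma}

\begin{proof}
With $\alpha=\log_2(7/4)<0.81$ we have $\min(k,2^r)\le k^\alpha2^{(1-\alpha)r}=k^\alpha(8/7)^r$. This is the first claim. For $r\ge8\log k$, the first entry of the minimum is at most $1$. For smaller $r$, the second entry is at most $\exp(6(8\log k)^{3/2}/\sqrt m)$, and $6\cdot8^{3/2}<136$.
\end{proof}

\subsection{Subspace Halving Algorithms}

The subspace is halved in rounds $r=1,\dots,n$. In each round the input is a block-diagonal projection $\Pi=\bigoplus_s\Pi_s$, stored as an orthonormal basis for each block. We treat it as fixed here, since every round uses fresh copies.

\begin{algo}[Round $r\le m$]\label{alg:early}
Let $\ell=n-m$. The input blocks $\Pi_s$, for $s\in\{0,1\}^\ell$, have rank at most $2k2^{m-r}$.
\begin{enumerate}
\item Set $t=h/(24\Gamma dk)$ and $N=\lceil C\Gamma dk^2L/h\rceil$. Measure $N$ copies as in Section~\ref{sec:est}.
\item If $\Pi_s$ has rank at most $k2^{m-r}$, set $\Pi'_s=\Pi_s$. For every other $s$, do the following.
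\begin{enumerate}
\item For each $u\in\{h,h/2,\dots,h2^{-\ell}\}$, form $X_1,\dots,X_N$ by \eqref{eq:X}. Form the matrix $U$ of Lemma~\ref{lem:ucb} from the operators $\Pi_sX_i\Pi_s$ on the range of $\Pi_s$.
\item Let $u_s$ be the smallest $u$ with $\tr U\le9\cdot2^{m-r}$, and abort if there is none. Use $u=u_s$ from now on.
\item Let $\hat y_s$ be the median of means of the vectors $\Pi_sX_iv_s$.
\item Let $\Pi'_s$ project onto the span of $\hat y_s$ and the top $k2^{m-r}-1$ eigenvectors of $U$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:early}
Except with probability $3(n+1)de^{-L}$, Algorithm~\ref{alg:early} returns $\Pi'\preceq\Pi$ with block ranks at most $k2^{m-r}$, and $D=\Pi-\Pi'$ is negligible.
\end{lemma}

\begin{proof}
Every candidate $u$ satisfies $2^m/u\le d/h$, so $t\|X_i\|_\infty\le1/2$. By a union bound, assume that the conclusions of Lemma~\ref{lem:ucb} and Fact~\ref{fact:mom} hold for all pairs $(s,u)$.

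Consider a block that is processed, of rank $K\le2\min(k,2^r)2^{m-r}$. If $u\ge\tr\nu_s$, then $q\le3$, and Lemma~\ref{lem:moments}(c) gives $\E\|\Pi_sX\Pi_s\|_2^2\le6\Gamma Kd/h$. Since $N\ge kL/t$, it follows that
\[
\tr U\le3\cdot2^{m-r}+K/k+2K/k\le9\cdot2^{m-r}.
\]
As $\tr\nu_s\le h$, the algorithm does not abort, and $u_s\le h2^{-\ell}+2\tr\nu_s$.

Let $A_s$ be the majorant of Lemma~\ref{lem:moments} for the budget $u_s$. For a block that is skipped, let $A_s=\rho_s/(\|v_s\|^2+h2^{-\ell})$. By Lemma~\ref{lem:pinch}, $A=\bigoplus_sA_s$ is a majorant of $(\rho,v)$ with weight at most $\|v\|^2+3\sum_s(h2^{-\ell}+2\tr\nu_s)\le\|v\|^2+9h$.

In a processed block, $0\preceq\Pi_sA_s\Pi_s\preceq U$. The $(k2^{m-r})$-th largest eigenvalue of $U$ is therefore at most $9/k$, and so $\|D_sA_sD_s\|_\infty\le9/k$. In a skipped block, $D_s=0$. Finally, $D_s\hat y_s=0$. Summing over processed blocks and using Lemma~\ref{lem:moments}(b), we get
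\[
\|DAv\|^2\le\sum_s\|\Pi_sA_sv_s-\hat y_s\|^2
\lesssim\frac LN\sum_sk2^m\Big(2+\frac{2^\ell\tr\nu_s}{h}\Big)\le\frac{3kdL}{N}.
\]
By the choice of $N$, the left side is at most $h/k$.
\end{proof}

After round $m$ every block has rank at most $k$, and we can afford unbiased estimates. We combine affine Pauli sampling with shadows on the last $m$ qubits. The shadows gain a factor $(7/8)^m$, which absorbs the dependence on the rank.

\begin{lemma}\label{lem:tomo}
Suppose $k^2(7/8)^m\le1$, and let $0\le\ell<n-m$ and $M\ge1$. For each $s\in\{0,1\}^\ell$, let $Q_s$ be a given projection on $n-\ell$ qubits of rank at most $3k$, and put $p_s=\tr\rho_s$. From non-adaptive Pauli measurements on $O(dML)$ copies, one can compute Hermitian $\hat\rho_s$ supported on $Q_s$ such that, except with probability $de^{-L}$,
\[
\|\hat\rho_s-Q_s\rho_sQ_s\|_2^2\le p_s(p_s+2^{-\ell})/M\qquad\text{for all }s .
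\]
The time is $dML\poly(n,k,2^m)$.
\end{lemma}

\begin{proof}
Call the $a=n-\ell-m$ qubits after the prefix the middle qubits. A \emph{batch} draws $(P_x)_{x\in\F_2^a}$ as in Fact~\ref{fact:affine} and uses $2^\ell$ copies for each $x$. On copy $j$ it measures the prefix $s_j$, the eigenvalue $o_j$ of $P_x$ on the middle qubits, and a random Pauli outcome $b_j$ on the last $m$ qubits. Put
\[
T_{s,x}=2^{-\ell}\sum_j\ind\{s_j=s\}\,o_j\,Q_s(P_x\otimes H_{b_j})Q_s,\qquad T_s=\sum_xT_{s,x}.
\]
The Pauli expansion on the middle qubits and the shadow identity give $\E T_s=Q_s\rho_sQ_s$.

Let $\rho'$ and $Q'$ be the partial traces of $\rho_s$ and $Q_s$ over the middle qubits. Apply Cauchy--Schwarz over the indices $j$ with $s_j=s$. Given that a particular copy has prefix $s$, the expected number of such indices is at most $1+2^\ell p_s$. Hence
\[
\E\|T_{s,x}\|_2^2\le(2^{-\ell}+p_s)\int\bra b\rho'\ket b\;\E_{P_x}\|Q_s(P_x\otimes H_b)Q_s\|_2^2\,db .
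\]
The twirling identity $2^{-a}\sum_P(P\otimes I)Q_s(P\otimes I)=I\otimes Q'$ shows that
\[
\sum_x\E_{P_x}\|Q_s(P_x\otimes H_b)Q_s\|_2^2=\tr(Q'H_bQ'H_b).
\]
The $T_{s,x}$ are pairwise independent. By Lemma~\ref{lem:shadow},
\[
\E\|T_s-\E T_s\|_2^2\le9k^2(7/4)^m\,p_s(p_s+2^{-\ell})\le9\cdot2^m\,p_s(p_s+2^{-\ell}).
\]
Now apply Fact~\ref{fact:mom} to $\lceil CML2^m\rceil$ batches, each of which uses $d/2^m$ copies.

For the time bound, split each basis vector of $Q_s$ into $2^m$ vectors on the middle qubits, indexed by the computational basis of the last $m$ qubits. Fact~\ref{fact:affine} gives the matrix elements of all $P_x$ between these vectors in time $2^a\poly(n,k,2^m)$ per prefix and batch. Each copy then updates one matrix $T_s$ in time $\poly(n,k,2^m)$.
\end{proof}

\begin{algo}[Round $r>m$]\label{alg:late}
Let $\ell=n-r$. The input blocks $\Pi_s$, for $s\in\{0,1\}^\ell$, have rank at most $2k$.
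\begin{enumerate}
\item Apply Lemma~\ref{lem:tomo} with $M=k^2/h$, where $Q_s$ projects onto the span of $v_s$ and the range of $\Pi_s$.
\item Let $\Pi'_s$ project onto the span of $\Pi_s\hat\rho_sv_s$ and the top $k-1$ eigenvectors of $\Pi_s\hat\rho_s\Pi_s$ on the range of $\Pi_s$. If there are fewer eigenvectors, keep all of them.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:late}
Suppose $k^2(7/8)^m\le1$. Algorithm~\ref{alg:late} returns $\Pi'\preceq\Pi$ with block ranks at most $k$. Except with probability $de^{-L}$, the projection $D=\Pi-\Pi'$ is negligible.
\end{lemma}

\begin{proof}
Put $w_s=\|v_s\|^2+h2^{-\ell}+\tr\nu_s$. By Lemma~\ref{lem:pinch}, $A=\bigoplus_s\rho_s/w_s$ is a majorant with weight at most $\|v\|^2+2h$. By \eqref{eq:hint}, $p_s\le2w_s$. So the errors $\xi_s=\|\hat\rho_s-Q_s\rho_sQ_s\|_2$ satisfy
\[
\xi_s^2\le2hw_s(p_s+2^{-\ell})/k^2\le6w_s^2/k^2 .
\]
If $D_s\ne0$, the $k$-th largest eigenvalue of $\Pi_s\hat\rho_s\Pi_s$ is at most $p_s/k+\xi_s$ by Weyl's inequality. Hence $\|D_s\rho_sD_s\|_\infty\le p_s/k+2\xi_s\le7w_s/k$, which gives $\|DAD\|_\infty\le7/k$. Since $D_s\hat\rho_sv_s=0$, we also have $\|D_s\rho_sv_s\|\le\xi_s\|v_s\|$. Therefore $\|DAv\|^2\le\sum_s\xi_s^2/w_s\le4h/k^2$.
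\end{proof}

\section{Full Algorithm}

\subsection{Discarded Energy Inequalities}

Two deterministic lemmas connect subspace halving to PCA. The first is the source of the gain for small noise.

\begin{lemma}\label{lem:energy}
If $D$ is negligible, then $\|D\rho D\|_\infty\lesssim1/k$ and $\|D\rho v\|^2\lesssim h/k$.
\end{lemma}

\begin{proof}
Let $A$ be the majorant in Definition~\ref{def:neg}, with weight $W\le10$. The first claim follows from $\rho\preceq WA$. For the second we may assume $\|v\|=1$. The operator $R=WA-\rho$ is positive semidefinite, and $\bra vR\ket v\le(1+9h)-(1-h/2)\le10h$. Thus
\[
\|DRv\|^2\le\|DRD\|_\infty\bra vR\ket v\lesssim h/k .
\]
The claim follows from $D\rho v=WDAv-DRv$.
\end{proof}

The second lemma separates the roles of $\lambda$ and $\Delta$. This is possible because we control all of $\rho$ on the discarded space, and not only the component $\ket\psi$.

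\begin{lemma}\label{lem:dk}
Let $\Pi$ be a projection and let $\hat\rho$ be Hermitian. Suppose that $\|(I-\Pi)\rho(I-\Pi)\|_\infty\le\tau$ and $\|\hat\rho-\Pi\rho\Pi\|_\infty\le\tau$, where $\tau\le\Delta/8$. Then the top eigenvector of $\hat\rho$ satisfies
\[
1-|\ip{\hat\psi}{\psi}|^2\lesssim\frac\tau\lambda+\frac{\tau^2}{\Delta^2}.
\]
\end{lemma}

\begin{proof}
Let $B=\Pi\rho^{1/2}$. Then $\|\rho-B^\dagger B\|_\infty=\|(I-\Pi)\rho^{1/2}\|_\infty^2\le\tau$. So $B^\dagger B$ and $BB^\dagger=\Pi\rho\Pi$ both have top eigenvalue at least $\lambda-\tau$ and gap at least $3\Delta/4$. Let $\chi$ be the top eigenvector of $B^\dagger B$, so that $B\chi$ is the top eigenvector of $\Pi\rho\Pi$. Writing $\angle$ for the angle between complex lines, we have
\[
\sin\angle(\psi,\rho^{1/2}\chi)\le\sin\angle(\psi,\chi)\lesssim\frac\tau\Delta,\qquad
\sin^2\angle(\rho^{1/2}\chi,B\chi)\le\frac{\tau}{\lambda-\tau},\qquad
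\sin\angle(B\chi,\hat\psi)\lesssim\frac\tau\Delta .
\]
The first inequality holds because $\psi$ is the top eigenvector of $\rho^{1/2}$. The two bounds by $\tau/\Delta$ are the Davis--Kahan theorem. The middle bound follows from $\|(I-\Pi)\rho^{1/2}\chi\|^2\le\tau$ and $\|\rho^{1/2}\chi\|^2\ge\|B\chi\|^2\ge\lambda-\tau$. The triangle inequality for $\sin\angle$ completes the proof.
\end{proof}

\subsection{Full Algorithm}

\begin{algo}[$\textsc{Compress}(v,h,k)$, with parameter $\gamma$ and failure probability $\delta'$]\label{alg:compress}\leavevmode
\begin{enumerate}
\item Set $m=\min\{n,\lceil2\cdot10^4\gamma^{-2}\log k\rceil\}$, $L=C(n+\log(1/\delta'))$ and $\Pi^{(0)}=I$.
\item For $r=1,\dots,m$, obtain $\Pi^{(r)}$ from $\Pi^{(r-1)}$ by Algorithm~\ref{alg:early}.
\item For $r=m+1,\dots,n$, regard each pair of sibling blocks of $\Pi^{(r-1)}$ as one block, and obtain $\Pi^{(r)}$ by Algorithm~\ref{alg:late}.
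\item Let $\Pi$ project onto the span of $v$ and the range of $\Pi^{(n)}$. If $m<n$, obtain $\hat\rho$ from Lemma~\ref{lem:tomo} with $\ell=0$, $Q_\emptyset=\Pi$ and $M=2k^2/h$. If $m=n$, let $\hat\rho$ be the mean of $\Pi H_b\Pi$ over $\lceil C\Gamma dk^2L/h\rceil$ uniformly random Pauli measurements.
\item Return an orthonormal basis for the range of $\Pi$, and the matrix of $\hat\rho$ in that basis.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:compress}
Let $(v,h)$ be a hint and $\gamma\in(0,1]$. Suppose that $\gamma\ge0.81$ or $2\cdot10^4\gamma^{-2}\log k\le n$. Then Algorithm~\ref{alg:compress} uses $O(nL\,dk^{2+\gamma}/h)$ copies, and its measurements depend neither on $v$ nor on any outcome. With probability at least $1-\delta'$,
\[
\|(I-\Pi)\rho(I-\Pi)\|_\infty\lesssim\frac nk,\qquad
\|\hat\rho-\Pi\rho\Pi\|_\infty\le\frac{\sqrt h}{k},\qquad
\|\hat\rho v-\rho v\|^2\lesssim\frac{nh}{k}.
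\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:Gamma} gives $\Gamma\le k^\gamma$, and the copy bound follows. The vector $v$ and the projections are used only in post-processing. If $m<n$, then $k^2(7/8)^m\le1$ by the choice of $m$.

Apply Lemmas~\ref{lem:early} and~\ref{lem:late}, each conditioned on the earlier rounds. With probability at least $1-\delta'/2$, all the projections $D_r=\Pi^{(r-1)}-\Pi^{(r)}$ are negligible. They are mutually orthogonal, and $I-\Pi\preceq\sum_rD_r$. By Lemma~\ref{lem:energy},
\[
\|(I-\Pi)\rho(I-\Pi)\|_\infty=\|\rho^{1/2}(I-\Pi)\rho^{1/2}\|_\infty\le\sum_r\|D_r\rho D_r\|_\infty\lesssim\frac nk,
\]
and likewise $\|(I-\Pi)\rho v\|^2\le\sum_r\|D_r\rho v\|^2\lesssim nh/k$.

If $m<n$, the second claim follows from Lemma~\ref{lem:tomo}. If $m=n$, we have $\|\Pi H_b\Pi\|_\infty\le d$. Lemma~\ref{lem:shadow}, with $\alpha$ of rank one and $\beta=\Pi$, gives
\[
\|\E(\Pi H_b\Pi)^2\|_\infty\le(7/4)^n\min(k+1,d)\le2\Gamma d ,
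\]
where the last step uses the term $r=n$ in the definition of $\Gamma$. The second claim now follows from Fact~\ref{fact:tropp}(b). Since $\Pi v=v$, the third claim follows from $\hat\rho v-\rho v=(\hat\rho-\Pi\rho\Pi)v-(I-\Pi)\rho v$.
\end{proof}

\begin{algo}[Quantum 1-PCA]\label{alg:pca}
Every call below uses $\delta'=\delta/(C\log(1/\eps))$.
\begin{enumerate}
\item If $\eta>1/100$, run $\textsc{Compress}(0,1,k)$ with $k=\lceil Cn/\min(\lambda\eps,\Delta\sqrt\eps)\rceil$, and return the top eigenvector of $\hat\rho$.
\item Otherwise, run $\textsc{Compress}(0,1,\lceil Cn\rceil)$. Let $v$ be the top eigenvector of $\hat\rho$, and set $e=1/100$.
\item While $e>\eps$: set $h=2(\eta+e)$ and $k=\lceil Cnh/e\rceil$, run $\textsc{Compress}(v,h,k)$, replace $v$ by $\hat\rho v/\|\hat\rho v\|$, and halve $e$.
\item Return $v$.
\end{enumerate}
\end{algo}

The next two lemmas prove Theorem~\ref{thm:upper}.

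\begin{lemma}\label{lem:output}
Under the hypotheses of Theorem~\ref{thm:upper}, Algorithm~\ref{alg:pca} is non-adaptive and uses $\tilde O(N_*\kappa^\gamma\log(1/\delta))$ copies. With probability at least $1-\delta$, its output has infidelity at most $\eps$.
\end{lemma}

\begin{proof}
There are $O(\log(1/\eps))$ calls. Their parameters $(h,k)$ are fixed in advance, so all measurements can be chosen at the start.

Every call has $k\lesssim n\kappa$ and $dk^2/h\lesssim n^2N_*$. This is immediate in steps 1 and 2. In step 3 it follows from $h/e\le4\eta/\eps$ and $h/e^2\le4\eta/\eps^2$. Thus the hypothesis on $\gamma$ in Theorem~\ref{thm:upper} implies the one in Lemma~\ref{lem:compress}, and $k^\gamma\lesssim n\kappa^\gamma$. This gives the copy bound. Assume from now on that all calls succeed.

In step 1, Lemma~\ref{lem:dk} applies with $\tau$ a small constant times $\min(\lambda\eps,\Delta\sqrt\eps)$, and it gives infidelity at most $\eps$.

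In the other case, $\lambda_1\ge0.99$ and $\lambda_2\le0.01$. Lemma~\ref{lem:dk}, applied with gap $0.98$, shows that step 2 reaches infidelity at most $1/100$. Suppose $v$ has infidelity at most $e$ at the start of an iteration. Then $\bra v\rho\ket v\ge(1-\eta)(1-e)\ge1-h/2$, so $(v,h)$ is a hint. By Lemma~\ref{lem:compress}, $\|\hat\rho v-\rho v\|\le\sqrt e/10$. The component of $\hat\rho v$ orthogonal to $\psi$ therefore has length at most $0.11\sqrt e$, and the component along $\psi$ has length at least $0.9$. The new infidelity is at most $e/2$, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:pca} runs in time $\tilde O(N_*\log(1/\delta))\cdot(2n\kappa)^{O(1/\gamma^2)}$.
\end{lemma}

\begin{proof}
In Algorithm~\ref{alg:early}, a copy contributes only to the block of its observed prefix. Evaluating \eqref{eq:X} and updating the sums for all budgets takes time $\poly(n,2^m)$ per copy. Computing the weights, medians and eigenvectors takes time $L\poly(n,2^m)$ per block.

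In Algorithm~\ref{alg:late}, the estimation time is given by Lemma~\ref{lem:tomo}, and updating all the bases takes time $d\poly(k)$. The final estimate is covered by Lemma~\ref{lem:tomo} if $m<n$, and takes time $\poly(2^m)$ per copy if $m=n$. Computing $\hat\rho v$ or the top eigenvector of $\hat\rho$ takes time $d\poly(k)$.

So each call takes time $\poly(n,k,2^m)$ per copy. Since $k\lesssim n\kappa$ and $2^m\le k^{O(1/\gamma^2)}$, the bound follows from Lemma~\ref{lem:output}.
\end{proof}

\section{Lower Bound}

We now prove Theorem~\ref{thm:lower}. Here $\eta=1-\lambda$, and $c=c(\gamma)$ is sufficiently small. The hypotheses give $2^{-cn}\le c$, so $n\ge1/c$. Write $\CB=\CB_{[n]}$.

\subsection{A Filter That Pauli Bases Barely See}

\begin{lemma}\label{lem:filter}
There are a number $\Lambda\ge1$ with $\Lambda^4\lesssim(\eta/\eps)^\gamma$ and a map $\CF(M)=\sum_Ec_EEME$, with real coefficients indexed by the Paulis $E$, such that
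\[
c_I=1,\qquad\sum_E|c_E|\le\Lambda,\qquad\|\CF(\proj b)\|_2^2\le\eps/\eta\quad\text{for all }b\in\CB .
\]
\end{lemma}

\begin{proof}
Let $j$ be the least positive even integer with $256^j\ge(\eta/\eps)^\gamma$, and put $\Lambda=4^j$. Then $j\le2+cn/8\le3cn$, so $4j/n\le256^{-1/\gamma}$ when $c$ is small.

Let $\mathcal T$ be the channel that conjugates by a uniformly random Pauli of weight one. It multiplies a Pauli of weight $w$ by $1-4w/(3n)$. Hence $(\mathrm{id}-3\mathcal T)^j$ multiplies it by $(4w/n-2)^j$. Write this map as $M\mapsto\sum_E\tilde c_EEME$. Then $\sum_E|\tilde c_E|\le4^j$. The coefficient $\tilde c_I$ is the average of the multiplier over all Paulis. Their mean weight is $3n/4$, so $\tilde c_I\ge1$ by Jensen's inequality. Set $c_E=\tilde c_E/\tilde c_I$.

The operator $d\proj b$ is a signed sum of $d$ Paulis, one with each possible support. So, with $w$ binomial with parameters $(n,1/2)$,
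\[
\|\CF(\proj b)\|_2^2\le\E(4w/n-2)^{2j}\le\frac{4^j(2j-1)!!}{n^j}\le\Big(\frac{4j}{n}\Big)^j\le256^{-j/\gamma}\le\frac\eps\eta .\qedhere
\]
\end{proof}

\subsection{The Hard Family}

Let $\phi_0$ be the product state in which every qubit has Bloch vector $(1,1,1)/\sqrt3$. Put $\zeta=C\sqrt{n/d}$.

\begin{lemma}\label{lem:family}
There are a unit vector $\phi\perp\phi_0$ and a set $\mathcal G$ of $e^{\Omega(d)}$ unit vectors orthogonal to both, such that $|\ip g{g'}|\le1/2$ for distinct $g,g'\in\mathcal G$. Moreover, for every $g\in\mathcal G$, every $b\in\CB$ and every Pauli $E\ne I$:
\begin{enumerate}
\item[(a)] $|\ip bx|\le\zeta$ and $|\bra xE\ket y|\le\zeta$ for $x\in\{\phi,g\}$ and $y\in\{\phi_0,\phi,g\}$;
\item[(b)] $|\bra b\CF(\ket g\bra\phi)\ket b|\le\zeta^2\sqrt{\eps/\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\phi$, and then $g$, uniformly from the unit spheres of the relevant orthogonal complements. Each quantity in (a) is an $O(1)$-Lipschitz function of the vector drawn last among those it involves, with mean $O(1/d)$. By concentration on the sphere, it exceeds $\zeta$ with probability at most $e^{-10n}$ when $C$ is large. There are $O(6^n)$ such quantities. Fix a $\phi$ that satisfies the conditions not involving $g$.

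The quantity in (b) equals $|\bra\phi\CF(\proj b)\ket g|$. The operator $\CF(\proj b)$ is diagonal in the Pauli basis that contains $b$. Hence $\|\CF(\proj b)\phi\|\le\zeta\sqrt{\eps/\eta}$, by (a) and Lemma~\ref{lem:filter}. The same concentration bound now shows that (a) and (b) hold on a set of vectors $g$ of measure at least $1/2$.

For fixed $g$, the set $\{g':|\ip g{g'}|>1/2\}$ has measure $(3/4)^{d-3}$. A greedy selection therefore gives $\mathcal G$.
\end{proof}

Put $\alpha=10\sqrt\eps$, $\ \alpha_0=(1-\eta/2-\alpha^2)^{1/2}$ and $t=4\Lambda\alpha/\sqrt{2\eta}$. For small $c$ we have $\alpha_0\ge1/2$, and $t\le1$ because $t\lesssim(\eps/\eta)^{1/4}$. For $g\in\mathcal G$ define
\begin{gather*}
\psi_g=\alpha_0\phi_0+\sqrt{\eta/2}\,\phi+\alpha g,\qquad\chi_{g,E}=\phi+\operatorname{sgn}(c_E)\,tg,\\
\nu_g=\frac{\lambda\eta}{4\Lambda}\sum_{E\ne I}|c_E|\,E\proj{\chi_{g,E}}E,\qquad
\rho_g=\lambda\proj{\psi_g}+\nu_g+\beta\frac Id .
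\end{gather*}
Here $\beta$ makes the trace equal to $1$. The trace of $\nu_g$ is at most $\lambda\eta/2$ and does not depend on $g$. So $\beta\ge\eta/2$, and $\beta$ does not depend on $g$ either.

\begin{lemma}\label{lem:decode}
Each $\rho_g$ has top eigenvalue at least $\lambda$ and gap at least $\lambda/2$. Any estimate of its top eigenvector with infidelity at most $\eps$ determines $g$.
\end{lemma}

\begin{proof}
The matrix $M=\lambda\proj{\psi_g}+\nu_g$ has top eigenvalue at least $\lambda$. By interlacing, its other eigenvalues are at most $\|\nu_g\|_\infty\le\lambda/2$. This proves the first claim.

By Lemma~\ref{lem:family}(a), $\|(M-\lambda I)\psi_g\|=\|\nu_g\psi_g\|\lesssim\lambda\zeta$. So the sine of the angle between $\psi_g$ and the top eigenvector is $O(\zeta)$, which is at most $\sqrt\eps$. The estimate is thus within $2\sqrt\eps$ of $\psi_g$ in the metric $\sin\angle$. For $g\ne g'$ we have $|\ip{\psi_g}{\psi_{g'}}|\le1-\alpha^2/2$, and hence $\sin\angle(\psi_g,\psi_{g'})\ge\alpha/\sqrt2>4\sqrt\eps$.
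\end{proof}

\subsection{Information per Copy}

Let $\rho_*$ be obtained by substituting $g=0$ in the formula for $\rho_g$ and increasing $\beta$ to restore the trace. We may assume that the algorithm measures every qubit of each copy. Given the earlier outcomes and the algorithm's randomness, its measurement of one copy is a decision tree. The leaves of this tree form an orthonormal basis $\mathcal O\subseteq\CB$.

\begin{lemma}\label{lem:chi}
For every such basis $\mathcal O$ and every $g\in\mathcal G$,
\[
\sum_{b\in\mathcal O}\frac{\bra b(\rho_g-\rho_*)\ket b^2}{\bra b\rho_*\ket b}\lesssim\frac{n^2\lambda^2\eps^2\Lambda^4}{\eta}.
\]
\end{lemma}

\begin{proof}
Write $p(b)=\bra b\rho_*\ket b$, and note that $p(b)\ge\eta/(2d)$. We chose $t$ so that $\lambda\eta t/(4\Lambda)=\lambda\alpha\sqrt{\eta/2}$. The terms that pair $g$ with $\phi$ therefore assemble into $\CF$:
\[
\rho_g-\rho_*=\lambda\alpha\alpha_0\big(\ket g\bra{\phi_0}+\ket{\phi_0}\bra g\big)
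+\lambda\alpha\sqrt{\eta/2}\;\CF\big(\ket g\bra\phi+\ket\phi\bra g\big)
+\Big(R-\tr R\cdot\frac Id\Big).
\]
Here $R$ is a nonnegative combination of the operators $E\proj gE$, and $\tr R\le\lambda\alpha^2+\lambda\eta t^2/4\lesssim\lambda\eps\Lambda^2$.

Paulis permute $\CB$ up to phases. By Lemma~\ref{lem:family}, the second and third terms thus have expectation $O(\lambda\eps\Lambda^2\zeta^2)$ in every $b\in\CB$. Their contribution to the sum is at most a constant times
\[
d\cdot(\lambda\eps\Lambda^2\zeta^2)^2\cdot\frac d\eta\lesssim\frac{n^2\lambda^2\eps^2\Lambda^4}{\eta}.
\]

For the first term, put $f_b=|\ip b{\phi_0}|$. Since $p(b)\ge\lambda|\alpha_0\ip b{\phi_0}+\sqrt{\eta/2}\,\ip b\phi|^2$, we have $\lambda f_b^2\lesssim p(b)+\eta\zeta^2\lesssim np(b)$. Taking the geometric mean with $p(b)\ge\eta/(2d)$ gives $p(b)\gtrsim f_b\sqrt{\lambda\eta/(nd)}$.

Each qubit of $\phi_0$ has outcome probabilities $(1\pm1/\sqrt3)/2$ in every Pauli basis. Induction on the decision tree gives
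\[
\sum_{b\in\mathcal O}f_b=\big(1+\sqrt{2/3}\big)^{n/2}\le0.96^n\sqrt d .
\]
So the first term contributes at most a constant times
\[
\lambda^2\eps\zeta^2\sum_{b\in\mathcal O}\frac{f_b^2}{p(b)}\lesssim\frac{n^{3/2}\lambda^2\eps\cdot0.96^n}{\sqrt{\lambda\eta}}\le\frac{n^{3/2}\lambda^2\eps^2}{\eta}.
\]
The last step uses $0.96^n\le2^{-cn}\le\lambda\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $g$ uniformly from $\mathcal G$ and run the algorithm on $N$ copies of $\rho_g$. Relative entropy is at most the $\chi^2$-divergence. By the chain rule and Lemma~\ref{lem:chi}, the relative entropy between the transcripts under $\rho_g$ and under $\rho_*$ is $O(Nn^2\lambda^2\eps^2\Lambda^4/\eta)$ for every $g$. This also bounds the mutual information between $g$ and the transcript.

By Lemma~\ref{lem:decode} and Fano's inequality, the mutual information is $\Omega(d)$. Since $\Lambda^4\lesssim(\eta/\eps)^\gamma$, the theorem follows.
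\end{proof}

\end{document}
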